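# The Exact Contraction Threshold of Loopless SARAH

Claude

*Autonomous unpublished manuscript*

## Abstract

On strongly convex finite sums with $L$-smooth convex components, loopless SARAH converges linearly at step sizes of order $1/L$, whatever its refresh probability $q$. We ask at which step sizes it is also a contraction, and find the exact threshold for every $q$ and every batch size. For batch size one, it is asymptotic to $q^2/(4L)$ as $q\to0$. Below the threshold, a new Lyapunov function contracts along any two coupled runs, with or without Langevin noise. Above it, there is a two-dimensional strongly convex problem on which the derivative of the iterate with respect to the initial point grows exponentially almost surely, and no coupling contracts. We also determine the order of the worst-case growth exponent. Finally, with batch size one, contractive loopless SARAH has no better worst-case complexity than gradient descent, and with the best batch size its cost is of order $n^{3/4}\kappa\log\frac1\varepsilon$ for large $\kappa$.

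## 1 Introduction

Our setting is the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}\tag{1}$$

with convex $L$-smooth components, a $\mu$-strongly convex average, and $\kappa:=L/\mu$.

SARAH [15] estimates $\nabla F$ by accumulating differences of sampled gradients. Its loopless form L-SARAH [12], also known as PAGE [13], resets the estimate to the full gradient with probability $q$ per iteration. El Hanchi [6] gave a Lyapunov proof that step size $\alpha=\frac1{4L}$ and $q=\frac1n$ yield the complexity $O((n+\kappa)\log\frac1\varepsilon)$. Condat and Richtárik [4] obtain linear convergence for all $\alpha<1/L$.

These results compare one run with the minimizer. Comparing two runs with each other is more demanding, and it is the basis of coupling arguments in sampling [3]. For L-SVRG [11] and SAGA, the standard Lyapunov functions do both jobs, and Gupta and Haskell [8] use such contractions to analyze SGD, SAGA and SVRG. El Hanchi remarks that the Lyapunov function of [6] has no evident version for two runs. Sampling guarantees for the SARAH estimator do exist [2, 9, 10], but they bound the discrepancy between a single chain and its target. We know of no earlier result on the contraction of L-SARAH.

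We therefore ask: *for which step sizes is L-SARAH a contraction?* Quadratics give no hint of an obstruction. There the difference of two runs is itself a run, so [6] gives contraction for $\alpha\le\frac1{4L}$. We show that in general the answer is smaller by a factor of order $q^2$, and we compute it exactly. The parameters recommended in [6] lie above the threshold for every $n\ge2$.

The closest precedent for our negative results is due to Attia and Koren [1]. They showed that Nesterov's method is exponentially sensitive to its initialization on smooth convex functions, and we borrow their idea of planting curvature along a trajectory. A similar instability is known for mirror descent [16]. Here the problem is strongly convex, the algorithm converges linearly, the trajectory is random, and the boundary between stability and instability is located exactly.

## 2 Algorithm

Algorithm 1 adds a batch size $m$ and a temperature $\tau$ to the method of [6], which is the case $m=1$, $\tau=0$. Taking $\tau=1$ gives a Langevin algorithm for the density proportional to $e^{-F}$. We write $p:=1-q$ and $r:=p/q$.

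**Algorithm 1: L-SARAH**

**Parameters:** $\alpha>0$, $q\in(0,1)$, an integer $1\le m<n$, $\tau\ge0$
**Initialization:** a state $s=(x_0,v_0)\in\mathbb R^d\times\mathbb R^d$
**for** $k=0,1,2,\dots$ **do**

- $x_{k+1}=x_k-\alpha v_k+\sqrt{2\alpha\tau}\,\zeta_k$, with $\zeta_k\sim\mathcal N(0,I)$
- draw $b_k\sim\text{Bernoulli}(q)$ and a multiset $S_k$ of $m$ independent uniform indices in $[n]$
- **if** $b_k=1$ **then** $v_{k+1}=\nabla F(x_{k+1})$
- **else** $v_{k+1}=v_k+\frac1m\sum_{i\in S_k}\big(\nabla f_i(x_{k+1})-\nabla f_i(x_k)\big)$

Let $(x_k',v_k')$ be a second run, started from $s'$ and driven by the same $(\zeta_k,b_k,S_k)$. Define

$$\delta_k:=x_k'-x_k,\qquad g_{i,k}:=\nabla f_i(x_k')-\nabla f_i(x_k),\qquad g_k:=\frac1n\sum_i g_{i,k},$$

$$\xi_{i,k}:=g_{i,k}-g_k,\qquad e_k:=v_k'-v_k-g_k.$$

Subtracting the two runs gives

$$\delta_{k+1}=\delta_k-\alpha(g_k+e_k),\qquad e_{k+1}=(1-b_k)\Big(e_k+\frac1m\sum_{i\in S_k}(\xi_{i,k+1}-\xi_{i,k})\Big).\tag{2}$$

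We write $\mathbb E_k$ for expectation over $(b_k,S_k)$ given all earlier draws. The vectors $\delta_{k+1}$ and $g_{i,k+1}$ are constants under $\mathbb E_k$. We also set

$$\sigma_k^2:=\frac1n\sum_i\|\xi_{i,k}\|^2,\qquad D_k:=\frac1n\sum_i\|\xi_{i,k+1}-\xi_{i,k}\|^2 .$$

## 3 Assumptions & inequalities

Norms on $\mathbb R^d$ are Euclidean, and states are measured by $\|(x,v)\|:=\|x\|+\|v\|/L$.

**Assumption 1.** *$F$ is $\mu$-strongly convex.*

**Assumption 2.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

These are the hypotheses of [6]. Our upper bounds use them only through the next lemma.

**Lemma 1.** *For every $k$,*

$$\langle\delta_k,g_k\rangle\ge\mu\|\delta_k\|^2,\quad \langle\delta_k,g_k\rangle\ge\frac{\|g_k\|^2+\sigma_k^2}{L},\quad \sigma_k\le L\|\delta_k\|,\quad D_k\le2\sigma_k^2+2\sigma_{k+1}^2 .$$

The second inequality is the average over $i$ of $\langle\delta_k,g_{i,k}\rangle\ge\|g_{i,k}\|^2/L$ ([14], Theorem 2.1.5). The others are immediate.

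## 4 Contraction Analysis

For a parameter $K>1$, let

$$\beta:=\frac r{K-1},\qquad A:=\frac{r(1+\beta)}q,\qquad \psi(K):=r+2r^2+\frac{r^3}{K-1}.$$

Since $\psi$ decreases from $+\infty$, the equation $mK=4\psi(K)$ has a unique root $K_c>1$. The critical step size is

$$\boxed{\ \alpha_c:=\frac2{LK_c}=\frac{4/L}{1+B+\sqrt{(B-1)^2+16r^3/m}},\qquad B:=\frac{4(r+2r^2)}m.\ }$$

Up to absolute constants, $\alpha_cL$ equals $\min\{1,\,mq^2,\,\sqrt{mq^3}\}$. For $m=1$, we have $\alpha_c\sim q^2/(4L)$ as $q\to0$, and $\alpha_c<\frac1{6L}$ whenever $q\le\frac12$.

The main part of our Lyapunov function is

$$V^k:=\|\delta_{k+1}-\alpha re_k\|^2+\alpha^2A\|e_k\|^2 .$$

By (2), it depends only on the two states at time $k$. The shift $-\alpha re_k$ is the expected displacement that the current error will still cause before the next refresh. Shifted iterates of this kind are familiar from the heavy-ball method [7]. Since $A\ge r^2$,

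$$\|\delta_{k+1}\|^2\le2V^k.\tag{3}$$

For $\alpha\le\alpha_c$, take $K=K_c$, put $\gamma:=1-\alpha/\alpha_c$, and define

$$T^k:=V^k+\frac{\alpha^2K}2\sigma_k^2+\frac\gamma3U^k,\qquad U^k:=\alpha^2\big(A\|e_k\|^2+K\sigma_k^2\big).$$

**Theorem 1.** *Under Assumptions 1 and 2, for $\alpha\le\alpha_c$, any $\tau\ge0$ and any two initial states,*

$$\tfrac12\,\mathbb E\|x_{k+1}'-x_{k+1}\|^2\le\mathbb E[T^k]\le(1-\rho)^kT^0,\qquad\rho:=\gamma\min\Big\{\frac{\alpha\mu}2,\frac q{20}\Big\}.$$

This range cannot be enlarged. For $\tau=0$, let $x_k(y)$ be the $k$-th iterate started from $(y,\nabla F(y))$.

**Theorem 2.** *Fix $L,n,m,q$ and any $\alpha>\alpha_c$, and let $\tau=0$. There exist $\mu,\lambda>0$ and $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_n:\mathbb R^2\to\mathbb R$ such that every map $x_k(\cdot)$ is differentiable at $0$ and*

$$\liminf_{k\to\infty}\frac1k\log\Big\|\frac{\partial x_k}{\partial y_1}(0)\Big\|\ge\lambda\qquad\text{almost surely.}$$

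Changing the coupling does not help. For $a\in(0,2]$, let $W_a$ be the infimum of $(\mathbb E\|X-X'\|^a)^{1/a}$ over all couplings of two laws. Define the worst-case sensitivity

$$\Gamma_{a,k}:=\sup\frac{W_a(\operatorname{law}x_k,\operatorname{law}x_k')}{\|s-s'\|}.$$

The supremum runs over all $s\ne s'$ and all problems, in any dimension, that satisfy Assumptions 1 and 2 with the given $n,\mu,L$.

**Corollary 1.** *Let $\tau\ge0$ and $a\in(0,2]$. Then $\Gamma_{a,k}$ decays geometrically in $k$ if $\alpha<\alpha_c$, and is bounded if $\alpha=\alpha_c$. If $\alpha>\alpha_c$, it grows geometrically for all sufficiently small $\mu$.*

*Moreover, take $\tau=0$ and the problem of Theorem 2, and let $T(s,s')$ lie between two positive multiples of $\|s-s'\|^a$. Then there is no choice of couplings under which $\mathbb E[T]$ is nonincreasing in time from every initial pair.*

The next theorem gives the speed of separation. It also shows that the threshold has order $q^2/L$ even for well-conditioned problems.

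**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $m=1$, $\kappa\ge5$, $\tau\ge0$ and $Cq^2\le\alpha L\le1$. Then*

$$c\Lambda\le\liminf_{k\to\infty}\frac{\log\Gamma_{2,k}}k\le\limsup_{k\to\infty}\frac{\log\Gamma_{2,k}}k\le C\Lambda,\qquad\Lambda:=\min\Big\{\frac{(\alpha L)^2}{q^2},\,(\alpha L)^{2/3}\Big\}.$$

*The lower bound already holds in dimension one.*

Thus for $\alpha=\frac1{4L}$, $q=\frac1n$ and large $n$, the sensitivity grows by a factor $e^{\Theta(n)}$ per $n$ iterations. Our last result gives the cost of avoiding this.

**Corollary 2.** *Let $\tau=0$ and $\kappa\ge4$. If $\alpha\le\alpha_c$, then reducing $\mathbb E\|x_k-x^*\|^2$ by a factor $\varepsilon$ takes, in the worst case, $\Omega(n^{3/4}\kappa\log\frac1\varepsilon)$ expected gradient evaluations. If also $m=1$, it takes $\Omega(n\kappa\log\frac1\varepsilon)$. Conversely, with $q=n^{-1/4}$, $m=\lfloor n^{3/4}\rfloor$ and $\alpha=\alpha_c/2$, we reach $\mathbb E[T^k]\le\varepsilon T^0$ with $O((n+n^{3/4}\kappa)\log\frac1\varepsilon)$ expected evaluations.*

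### 4.1 Useful Lemmas

For the lower bounds we linearize the algorithm at $\tau=0$. Let $\pi_k\in\mathbb R^n$ be the uniform distribution if $b_k=1$, and the empirical distribution of $S_k$ otherwise. Because $m<n$, the vector $\pi_k$ determines $b_k$. The iterate $x_k$ is a function of its *history* $(\pi_0,\dots,\pi_{k-2})$, which is empty for $k\le1$.

A *schedule* is a family of symmetric matrices $H_{i,k}$, for $i\in[n]$ and $k\ge0$, with eigenvalues in $(\mu,L)$, where $H_{i,k}$ is a function of $(\pi_0,\dots,\pi_{k-2})$. Its *tangent process* is the solution of (2) with $g_{i,k}:=H_{i,k}\delta_k$, with $e_0=0$, and with $\delta_0$ the first basis vector.

Both sides of the threshold come from one identity.

**Lemma 2.** *For two coupled runs or for a tangent process, and for any $K>1$,*

$$\mathbb E_k[V^{k+1}]-V^k=-2\alpha\langle\delta_{k+1},g_{k+1}\rangle+\alpha^2\Big(K\|g_{k+1}\|^2-(K-1)\|g_{k+1}-\beta e_k\|^2+\frac{\psi(K)}mD_k\Big).$$

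*Proof of Lemma 2.* The vectors $\xi_{i,k+1}-\xi_{i,k}$ sum to zero over $i$, so

$$\mathbb E_k[e_{k+1}]=pe_k,\qquad\mathbb E_k\|e_{k+1}\|^2=p\|e_k\|^2+\frac pmD_k.\tag{4}$$

Put $z_k:=\delta_{k+1}-\alpha re_k$ and $g:=g_{k+1}$. Since $1+r=1/q$, equation (2) gives $z_{k+1}=z_k-\alpha g-\frac\alpha q(e_{k+1}-pe_k)$. By (4),

$$\mathbb E_k\|z_{k+1}\|^2=\|z_k\|^2-2\alpha\langle\delta_{k+1},g\rangle+\alpha^2\Big(\|g\|^2+2r\langle e_k,g\rangle+r\|e_k\|^2+\frac{r(1+r)}mD_k\Big).$$

Add $\alpha^2A(\mathbb E_k\|e_{k+1}\|^2-\|e_k\|^2)$. Inside the parentheses, the coefficient of $D_k/m$ becomes $r(1+r)+pA=\psi(K)$, and that of $\|e_k\|^2$ becomes $r-qA=-r\beta$. To finish, use

$$\|g\|^2+2r\langle e_k,g\rangle-r\beta\|e_k\|^2=K\|g\|^2-(K-1)\|g-\beta e_k\|^2.\qquad\square$$

The next lemma realizes an arbitrary schedule by a single problem, on all histories at once.

**Lemma 3.** *For every schedule there are $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_n$ such that, for $\tau=0$:*

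1. *the points $x_k(0)$, over all $k$ and all histories, are pairwise distinct;*
2. *each $\nabla f_i$ is differentiable at $x_k(0)$, with derivative $H_{i,k}$.*

*Consequently $x_k(\cdot)$ is differentiable at $0$, and $\frac{\partial x_k}{\partial y_1}(0)$ equals $\delta_k$ of the tangent process.*

*Proof of Lemma 3.* Call $f$ *admissible* if it is $C^\infty$ and $\mu I\prec\nabla^2f(x)\prec LI$ for every $x$.

*A local modification.* Let $f$ be admissible and $\mu I\prec H\prec LI$. We show how to change the Hessian of $f$ to $H$ at one point, taken to be $0$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\nu,\varrho\in(0,1)$ and $z\in\mathbb R^d$, set

$$\chi(x):=\chi_0\Big(\nu\log\frac{\|x\|}\varrho\Big),\qquad\phi(x):=\chi(x)\Big(\tfrac12x^\top\big(H-\nabla^2f(0)\big)x+\langle z,x\rangle\Big),$$

with $\chi(0):=1$. The function $\phi$ is smooth and supported in the ball of radius $\varrho$. It satisfies $\nabla\phi(0)=z$ and $\nabla^2(f+\phi)(0)=H$.

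First take $z=0$. We have $\|\nabla\chi\|=O(\nu/\|x\|)$ and $\|\nabla^2\chi\|=O(\nu/\|x\|^2)$, uniformly in $\varrho$. On the ball, therefore,

$$\nabla^2(f+\phi)=(1-\chi)\nabla^2f(0)+\chi H+O(\nu)+o(1)\qquad(\varrho\to0).$$

The segment from $\nabla^2f(0)$ to $H$ is a compact subset of the open set $\{\mu I\prec\cdot\prec LI\}$. So $f+\phi$ is admissible for small $\nu$ and $\varrho$, and the $C^1$ norm of $\phi$ is $O(\varrho)$. Since $\phi$ has compact support, both properties persist for all $z$ in some neighborhood of $0$.

*The induction.* Start from $f_i(x)=\frac{\mu+L}4\|x\|^2$. Before stage $k$, suppose that the $f_i$ are admissible, that the points $x_j(0)$ with $j\le k$ are pairwise distinct over all times and histories, and that property 2 holds at times $j<k$. Let $P_k$ be the finite set of these points with $j<k$.

Surround the possible values $y$ of $x_k(0)$ by disjoint closed balls that avoid $P_k$. In each ball, modify each $f_i$ as above, installing the Hessian $H_{i,k}$ of the corresponding history and a gradient shift $z_{y,i}$. Take the balls and shifts so small that the total modification $\phi_{i,k}$ satisfies

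$$|\phi_{i,k}(x)|\le2^{-k},\qquad\|\nabla\phi_{i,k}(x)\|\le2^{-k}\min\{1,\operatorname{dist}(x,P_k)^2\}.\tag{5}$$

The iterates up to time $k$ do not move. The value of $x_{k+1}(0)$ that follows $y$ under the outcome $\pi_{k-1}=\pi$ moves by $-\alpha\sum_i\pi(i)z_{y,i}$, where $\pi_{-1}$ is understood to be uniform. These linear functions of the shifts are nonzero, and they are distinct for distinct pairs $(y,\pi)$. So the shifts that make a new point coincide with another point, new or old, lie in finitely many proper affine subspaces. Choosing the shifts outside them completes stage $k$.

*The limit.* By (5), the functions and their gradients converge uniformly, so the limits are $L$-smooth and $\mu$-strongly convex. If $y$ is a value of $x_k(0)$, all later stages together change $\nabla f_i(x)$ by at most $\|x-y\|^2$. They therefore affect neither the value nor the derivative of $\nabla f_i$ at $y$. This proves properties 1 and 2. The last claim is the chain rule. $\square$

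**Lemma 4.** *Let $\delta_k$ be the tangent process of a schedule and let $a\in(0,2]$. On the problem of Lemma 3, with $\tau=0$,*

$$\lim_{t\downarrow0}\frac1tW_a\big(\operatorname{law}x_k(0),\operatorname{law}x_k(t\delta_0)\big)=\big(\mathbb E\|\delta_k\|^a\big)^{1/a}.\tag{6}$$

*Moreover, $\Gamma_{a,k}\ge\frac12(\mathbb E\|\delta_k\|^a)^{1/a}$ for every $\tau\ge0$.*

*Proof of Lemma 4.* The law of $x_k(0)$ has finitely many atoms, one per history. For small $t$, the atom nearest to $x_k(t\delta_0)$ is the one with the same history. Using the same history in both runs is therefore an optimal coupling, which gives (6). The initial states are at distance at most $2t$, so the bound on $\Gamma_{a,k}$ follows for $\tau=0$.

For $\tau>0$, replace $f_i$ by $R^2f_i(\cdot/R)$ and multiply both initial states by $R$. This preserves $\mu$ and $L$. The ratio defining $\Gamma_{a,k}$ becomes that of the original problem at temperature $\tau/R^2$. The updates are Lipschitz, so as $R\to\infty$ the $k$-th iterates at that temperature converge in $L^2$ to the noiseless ones. Let $R\to\infty$ and then $t\downarrow0$. $\square$

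### 4.2 Proofs of Theorems

*Proof of Theorem 1.* Here $\psi(K)/m=K/4$ and $\alpha^2K=2\alpha(1-\gamma)/L$. Write $I_k:=\langle\delta_{k+1},g_{k+1}\rangle$. Dropping the negative square in Lemma 2 and applying Lemma 1 gives

$$\begin{aligned}\mathbb E_k[V^{k+1}]+\frac{\alpha^2K}2\sigma_{k+1}^2&\le V^k+\frac{\alpha^2K}2\sigma_k^2-2\alpha I_k+\alpha^2K\big(\|g_{k+1}\|^2+\sigma_{k+1}^2\big)\\&\le V^k+\frac{\alpha^2K}2\sigma_k^2-2\gamma\alpha I_k.\end{aligned}$$

Next, $pA\le\psi(K)$, so (4) and Lemma 1 give

$$\mathbb E_k[U^{k+1}]\le\alpha^2\Big(pA\|e_k\|^2+\frac K2\sigma_k^2+\frac{3K}2\sigma_{k+1}^2\Big)\le\Big(1-\frac q2\Big)U^k+3\alpha I_k.$$

Adding $\gamma/3$ times this bound to the previous one, we obtain

$$\mathbb E_k[T^{k+1}]\le T^k-\gamma\alpha\mu\|\delta_{k+1}\|^2-\frac{\gamma q}6U^k.$$

Since $A\ge r^2$, we have $T^k\le2\|\delta_{k+1}\|^2+\frac{10}3U^k$. Hence $\mathbb E_k[T^{k+1}]\le(1-\rho)T^k$. Iterating and using (3) completes the proof. $\square$

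*Proof of Theorem 2.* By Lemma 3, it suffices to find a schedule whose tangent process grows exponentially almost surely. We make the inequalities of the previous proof nearly tight by arranging $\xi_{j,k+1}\approx-\xi_{j,k}$ and $g_{k+1}\approx\beta e_k$. We also keep these vectors almost orthogonal to $\delta_k$, which turns growth in mean into growth of the logarithm.

Choose $K$ with $\max\{1,\frac2{\alpha L}\}<K<K_c$. Then

$$\ell:=\frac2{\alpha K}<L,\qquad c_0:=\alpha^2\Big(\frac{4\psi(K)}m-K\Big)>0.$$

Fix reals $u_1,\dots,u_n$ with mean $0$ and mean square $1$, and put $u:=\max_j|u_j|$. Let $\epsilon>0$ be small and $M:=\lceil\log^2(1/\epsilon)\rceil$. Constants in $O(\cdot)$ do not depend on $\epsilon$, $k$ or the history, and $\tilde O(\cdot)$ also hides fixed powers of $M$. The time since the last refresh is given by $N_0:=0$ and $N_{k+1}:=(1-b_k)(N_k+1)$.

*Step 1: the schedule.* Identify $\mathbb R^2$ with $\mathbb C$, write $\mathrm i=\sqrt{-1}$, and put $w_k:=e_k/\delta_k$. Define recursively

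$$t_0:=0,\qquad t_{k+1}:=\beta\,\mathbf 1\{N_k\le M\}\operatorname{Im}w_k,\qquad c_{j,k}:=(-1)^k\epsilon u_j+t_k.$$

In the orthonormal basis $(\delta_k,\mathrm i\delta_k)/|\delta_k|$, set

$$H_{j,k}:=\eta_kI+\begin{pmatrix}c_{j,k}^2/\ell&c_{j,k}\\c_{j,k}&\ell\end{pmatrix},$$

where $\eta_k\in[\epsilon^3,2\epsilon^3]$ is chosen below. Then

$$h_k:=\frac{g_k}{\delta_k}=\eta_k+\frac{\epsilon^2+t_k^2}\ell+\mathrm it_k,\qquad\frac{\xi_{j,k}}{\delta_k}=\frac{c_{j,k}^2-\epsilon^2-t_k^2}\ell+\mathrm i(-1)^k\epsilon u_j,\tag{7}$$

and $R_k:=\delta_{k+1}/\delta_k=1-\alpha h_k-\alpha w_k$.

Let $Q$ be the number of possible values of one $\pi_k$. Given $(\pi_0,\dots,\pi_{k-2})$, the variable $w_k$ has at most $Q$ possible values. They do not depend on $\eta_k$, because $\xi_{j,k}$ does not. For each of them, the set of $\eta_k$ with $|\operatorname{Re}R_k|<\alpha\epsilon^3/(4Q)$ is an interval of length $\epsilon^3/(2Q)$. We can therefore choose $\eta_k$, as a function of $(\pi_0,\dots,\pi_{k-2})$, so that

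$$|R_k|\ge\frac{\alpha\epsilon^3}{4Q}\quad\text{for every outcome.}\tag{8}$$

In particular $\delta_{k+1}\neq0$, so the recursion is well defined. Each $H_{j,k}$ depends only on $(\pi_0,\dots,\pi_{k-2})$.

*Step 2: a priori bounds.* We claim that, for small $\epsilon$,

$$|t_k|\le3\beta u\epsilon M\ \text{ always},\qquad|w_k|\le3u\epsilon N_k\ \text{ if }N_k\le M.\tag{9}$$

Both hold at $k=0$. If they hold at time $k$, the bound on $t_{k+1}$ is immediate. If also $N_k\le M$, then $R_k=1+O(\epsilon M)$, and (7) gives

$$\frac{\xi_{j,k+1}-\xi_{j,k}}{\delta_{k+1}}=2\mathrm i(-1)^{k+1}\epsilon u_j+O(\epsilon^2M^2),\qquad\frac{e_k}{\delta_{k+1}}=w_k+O(\epsilon^2M^2).\tag{10}$$

When $N_{k+1}=0$, we have $w_{k+1}=0$. When $1\le N_{k+1}\le M$, we have $b_k=0$ and $N_k<M$, so (2) and (10) yield

$$w_{k+1}=w_k+2\mathrm i(-1)^{k+1}\frac\epsilon m\sum_{j\in S_k}u_j+O(\epsilon^2M^2).\tag{11}$$

Thus $|w_{k+1}|\le|w_k|+3u\epsilon$ for small $\epsilon$, which proves (9).

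The eigenvalues of $H_{j,k}$ are $\eta_k$ and $\eta_k+\ell+c_{j,k}^2/\ell$. By (9), for small $\epsilon$ they lie in $(\mu,L)$ with $\mu:=\epsilon^3/2$. So we have defined a schedule.

If $N_k\le M$, summing the real part of (11) since the last refresh gives $\operatorname{Re}w_k=\tilde O(\epsilon^2)$. Hence $h_k$ and $w_k$ have real parts $\tilde O(\epsilon^2)$ and imaginary parts $\tilde O(\epsilon)$. Since $V^k=|\delta_k|^2\big(|R_k-\alpha rw_k|^2+\alpha^2A|w_k|^2\big)$, it follows that

$$|R_k|^2=1+\tilde O(\epsilon^2),\qquad V^k=|\delta_{k+1}|^2\big(1+\tilde O(\epsilon^2)\big)\qquad\text{if }N_k\le M.\tag{12}$$

*Step 3: the drift.* Suppose $N_k<M$, so that $N_{k+1}\le M$. Divide the identity of Lemma 2 by $|\delta_{k+1}|^2$. By (7), (10) and $2\alpha/\ell=\alpha^2K$, its terms satisfy

$$-2\alpha\operatorname{Re}h_{k+1}+\alpha^2K|h_{k+1}|^2=-\alpha^2K\epsilon^2+\tilde O(\epsilon^3),$$

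$$\Big|h_{k+1}-\frac{\beta e_k}{\delta_{k+1}}\Big|^2=\tilde O(\epsilon^4),\qquad\frac{D_k}{|\delta_{k+1}|^2}=4\epsilon^2+\tilde O(\epsilon^3).$$

With (12), this gives $\mathbb E_k[V^{k+1}/V^k]=1+c_0\epsilon^2+\tilde O(\epsilon^3)$. Applying (12) at times $k$ and $k+1$ also gives $V^{k+1}/V^k=1+\tilde O(\epsilon^2)$ for every outcome. Expanding the logarithm, for small $\epsilon$,

$$\mathbb E_k\Big[\log\frac{V^{k+1}}{V^k}\Big]=c_0\epsilon^2+\tilde O(\epsilon^3)\ge\frac{c_0\epsilon^2}2.\tag{13}$$

*Step 4: long gaps between refreshes.* Let $Y_k:=\log V^k$ if $N_k\le M$, and $Y_k:=\log|\delta_{k+1}|^2$ otherwise. By (12), $Y_k=\log|\delta_{k+1}|^2+\tilde O(\epsilon^2)$ in both cases. By (8), for small $\epsilon$ we always have $Y_{k+1}-Y_k\ge-7\log(1/\epsilon)$.

On $\{N_k<M\}$, the increments of $Y_k$ are bounded and satisfy (13). By the ergodic theorem, the event $\{N_k\ge M\}$ has limiting frequency $p^M$ almost surely. The strong law for bounded martingale differences now gives

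$$\liminf_{k\to\infty}\frac{Y_k}k\ge\frac{c_0\epsilon^2}2(1-p^M)-7p^M\log\frac1\epsilon\qquad\text{almost surely.}$$

Since $p^M=o(\epsilon^3)$, the right side is positive for small $\epsilon$. Taking $\lambda$ to be half of it proves the theorem. $\square$

*Proof of Corollary 1.* We have $W_a\le W_2$, and $T^0\le C'\|s-s'\|^2$ for a constant $C'$ that depends only on the parameters. So the cases $\alpha\le\alpha_c$ follow from Theorem 1.

For $\alpha>\alpha_c$, the schedule just constructed satisfies $\mathbb E\|\delta_k\|^a\ge\frac12e^{a\lambda k/2}$ for large $k$, and Lemma 4 gives geometric growth. Couplings as in the last claim would bound $W_a(\operatorname{law}x_k,\operatorname{law}x'_k)/\|s-s'\|$ uniformly in $k,s,s'$, contradicting (6). $\square$

*Proof of Theorem 3.* Put $\theta:=\alpha L$ and note that $\Lambda\le1$.

*Upper bound.* For two coupled runs, let $X_k:=(\mathbb E\|\delta_k\|^2)^{1/2}$ and $Z_k:=\alpha(\mathbb E\|e_k\|^2)^{1/2}$. Lemma 1 implies $\|\delta_k-\alpha g_k\|\le\|\delta_k\|$. With (2) and (4), this gives

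$$X_{k+1}\le X_k+Z_k,\qquad Z_{k+1}^2\le Z_k^2+2\theta^2(X_k^2+X_{k+1}^2).$$

The number $\omega:=3\theta^{2/3}$ satisfies $4\theta^2(1+\omega)\le\omega^3$. By induction,

$$\max\{X_k,Z_k/\omega\}\le(1+\omega)^k\max\{X_0,Z_0/\omega\}.$$

This settles the case $\Lambda=\theta^{2/3}$.

If instead $\Lambda=\theta^2/q^2$, then $\theta\le q$. Apply Lemma 2 with $K=2/\theta$, for which $\psi(K)\le r+2r^2+\theta r^3\le4/q^2$. By Lemma 1 and (3), for $k\ge1$,

$$\mathbb E[V^{k+1}]\le\mathbb E[V^k]+\frac{4\alpha^2}{q^2}\mathbb E[D_k]\le\mathbb E[V^k]+16\Lambda\big(\mathbb E[V^{k-1}]+\mathbb E[V^k]\big).$$

So $\mathbb E[V^k]$ grows at most like $(1+32\Lambda)^k$. In both cases, the initial values are controlled by $\|s-s'\|$ uniformly over problems.

*Lower bound.* Take $d=1$ and $u_i\in\{-1,0,1\}$ with zero sum and at most one zero entry, so that their mean square is at least $2/3$. Since $\kappa\ge5$,

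$$H_{i,k}:=\frac L2+(-1)^k\frac L4u_i$$

is a schedule. Let $h:=1-\theta/2$ and $\nu_k:=e_{k+1}-pe_k$. Taking $C\ge4$ ensures $q\le\frac12$. By (4), the $\nu_k$ are martingale differences with

$$\alpha^2\,\mathbb E[\nu_k^2]\ge p\alpha^2\,\mathbb E[D_k]\ge\frac{\theta^2}{48}\,\mathbb E\big[(\delta_k+\delta_{k+1})^2\big].$$

Solving (2) gives

$$\delta_{k+1}=h^{k+1}-\alpha\sum_{l=1}^kG_l\,\nu_{k-l},\qquad G_l:=\sum_{j=0}^{l-1}p^jh^{l-1-j}>0.$$

The $\nu_k$ are centered and orthogonal, so $\mathbb E[\delta_k\delta_{k+1}]\ge0$. Hence $y_k:=\mathbb E[\delta_{k+1}^2]$ satisfies

$$y_k\ge h^{2k+2}+\frac{\theta^2}{48}\sum_{l=1}^kG_l^2\,y_{k-l}.\tag{14}$$

Let $q_-:=\min\{q,\theta/2\}$ and $q_+:=\max\{q,\theta/2\}$. Then

$$G_l\ge(1-q_-)^l\,\frac{1-(1-q_+)^l}{q_+}\ge\frac12(1-q_-)^l\min\{l,1/q_+\}.$$

Put $C_1:=12288$ and $J:=\lceil C_1/\Lambda\rceil\le2C_1/\Lambda$, and require $C\ge(4C_1)^3$. From $q_-\le\min\{\theta,q^{2/3}\theta^{1/3}\}$ we get $\Lambda/q_-\ge(\theta/q^2)^{1/3}\ge4C_1$, so $Jq_-\le\frac12$. Therefore $G_l\ge\frac18\min\{J,1/q_+\}$ for $J/2\le l\le J$, and

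$$\frac{\theta^2}{48}\sum_{l=1}^JG_l^2\ge\frac1{6144}\min\Big\{\theta^2J^3,\ \frac{\theta^2J}{q^2},\ J\Big\}\ge\frac{C_1}{6144}=2.$$

By (14), every $y_k$ is positive, and $y_k\ge2\min_{1\le l\le J}y_{k-l}$ for $k\ge J$. It follows that $y_k\ge2^{\lfloor k/J\rfloor}\min_{l<J}y_l$. Lemma 4 now gives the lower bound with $c=\log2/(4C_1)$. $\square$

*Proof of Corollary 2.* On $f_i(x)=\frac\mu2\|x\|^2$ with $v_0=\nabla F(x_0)$, the algorithm is gradient descent, and $\alpha\mu\le2/(K_c\kappa)\le\frac12$. It needs $\Omega(K_c\kappa\log\frac1\varepsilon)$ iterations, each of expected cost $qn+2pm$. It remains to bound $X:=K_c(qn+2pm)$ from below.

If $q\ge\frac12$, then $X\ge n/2$. Otherwise $r\ge\frac1{2q}$, and the equation $mK_c=4\psi(K_c)$ gives

$$K_c\ge\frac{8r^2}m\ge\frac2{mq^2},\qquad K_c^2\ge\frac{4r^3}m\ge\frac1{2mq^3}.$$

For $m=1$, the first bound gives $X\ge2n$. In general, $X\ge m$, $X\ge qn$ and $X^2\ge n^2/(2mq)$. Multiplying these three inequalities gives $X^4\ge n^3/2$.

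For the converse, the stated parameters give $K_c=O(1)$ and $1/\rho=O(\kappa+n^{1/4})$, with an expected cost of $O(n^{3/4})$ per iteration. $\square$

## 5 Discussion

The difficulty noticed in [6] is a property of the algorithm. At the parameters that give the $O((n+\kappa)\log\frac1\varepsilon)$ rate, no two-run Lyapunov function comparable to the squared distance exists in general, under any coupling. Such a function does exist below $\alpha_c$, at the price stated in Corollary 2.

This is consistent with linear convergence. At the step sizes of [6] and $\tau=0$, any two fixed runs approach the same minimizer. Theorem 2 says that, before this happens, a sufficiently small initial gap can be amplified by an arbitrarily large factor. Nor do our results conflict with the sampling guarantees of [2, 9, 10], which do not assert a contraction between two runs.

Assuming more derivatives does not move the threshold. For each fixed $k$, the construction of Lemma 3 can be stopped after finitely many stages, so the lower bounds on $\Gamma_{a,k}$ also hold over $C^\infty$ problems. The power $2/3$ in Theorem 3 is the one found by Derrida and Gardner [5] at the band edge of the one-dimensional Anderson model, where weak multiplicative noise is likewise summed twice.

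The threshold $\alpha_c$ is exact over all condition numbers taken together. For a fixed $\kappa\ge5$ and $m=1$, Theorems 1 and 3 locate it only up to an absolute constant as $q\to0$, and its exact dependence on $\kappa$ remains open.

## References

[1] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. In *NeurIPS*, 2021.

[2] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. In *COLT*, 2022.

[3] N. S. Chatterji, N. Flammarion, Y.-A. Ma, P. L. Bartlett, and M. I. Jordan. On the theory of variance reduction for stochastic gradient Monte Carlo. In *ICML*, 2018.

[4] L. Condat and P. Richtárik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. *ArXiv*, abs/2509.00737, 2025.

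[5] B. Derrida and E. Gardner. Lyapounov exponent of the one dimensional Anderson model: weak disorder expansions. *Journal de Physique*, 45, 1984.

[6] A. El Hanchi. A Lyapunov analysis of loopless SARAH. Note, McGill University.

[7] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, 2015.

[8] A. Gupta and W. B. Haskell. Convergence of recursive stochastic algorithms using Wasserstein divergence. *ArXiv*, abs/2003.11403, 2020.

[9] Z. Hu, F. Huang, and H. Huang. A new framework for variance-reduced Hamiltonian Monte Carlo. *ArXiv*, abs/2102.04613, 2021.

[10] Y. Kinoshita and T. Suzuki. Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. In *NeurIPS*, 2022.

[11] D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In *ALT*, 2020.

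[12] B. Li, M. Ma, and G. B. Giannakis. On the convergence of SARAH and beyond. In *AISTATS*, 2020.

[13] Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2004.

[15] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

[16] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. *ArXiv*, abs/2606.11431, 2026.
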